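# Quadratic Binarization for Stochastic Dual Dynamic Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic dual dynamic integer programming (SDDiP) handles nonconvex cost-to-go functions by writing the state in binary, which makes linear Lagrangian cuts tight. Few bits are needed, but the known bounds on the work are exponential in their number. We show that this is inherent in binary expansion, and that in fixed dimension it can be cured by adding the pairwise products of the bits to the state. This lifting does not depend on the instance and adds no integer variable to the forward problems.

First, on a two-stage problem with two recourse variables, cuts that are separable in the state coordinates must number at least $2^{d-1}/d$ for $d$ binary states. For $d$ continuous states, kept continuous or binarized on a dyadic grid of spacing at most $\varepsilon$, they must number $\Omega(\varepsilon^{-(d-1)})$ to certify accuracy $\varepsilon$.

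Second, consider any bounded multistage mixed integer linear problem with finitely supported, stagewise independent data, $d$ continuous states and complete continuous recourse. With a suitable cut rule, SDDiP on the lifted state finds an $\varepsilon$-optimal policy using $O(\log^{2d+2}(1/\varepsilon))$ cuts, where the constant depends on the instance. The bound is also polynomial in the input size if the horizon and the number of variables per stage are fixed and the integer variables are binary.

Third, for bounded two-stage problems with binary states and a fixed number of recourse variables, polynomially many lifted cuts describe each recourse function exactly and can be computed in polynomial time. The number of states, the number of constraints and the coefficients are unrestricted.

Finally, such polynomial descriptions fail to exist with logarithmically many recourse variables. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, they also fail for three stages with general integer variables, and for an unbounded horizon.

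**Keywords:** multistage stochastic integer programming, binarization, Lagrangian cuts, parametric integer programming

## 1 Introduction

This paper studies the number of cuts needed by decomposition algorithms that work with binary states. We describe the question, review related work, and then list our results.

### 1.1 Binarization in Multistage Stochastic Integer Programming

Consider a multistage stochastic integer program (MSIP) with $T$ stages and stagewise independent data. Stage $t$ has finitely many outcomes $j$, with probabilities $q_{tj}>0$, and stage 1 has a single outcome. With state space $S\subset\mathbb R^d$ and local variables $y$, the value functions are

$$
Q_{tj}(x)=\min_{x'\in S,\;y}\Big\{f_{tj}(x',y)+\mathcal Q_t(x'):\ (x,x',y)\in X_{tj}\Big\},\qquad \mathcal Q_t=\sum_j q_{t+1,j}\,Q_{t+1,j},\tag{1.1}
$$

where $\mathcal Q_T\equiv0$. The optimal value is $\mathrm{OPT}=Q_{11}(x_0)$.

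Zou, Ahmed and Sun [20] showed that for $S=\{0,1\}^k$, dualizing a copy of the incoming state gives tight linear cuts. Their algorithm, SDDiP, therefore converges finitely. They extended it to continuous states by binary expansion, and proved that $k=O(d\log(1/\varepsilon))$ bits give accuracy $\varepsilon$ under complete continuous recourse. They also argued that the drawbacks of binary expansion found by Owen and Mehrotra [17] do not carry over to this setting.

The number of bits controls the size of one nodal problem. The total work also depends on the number of cuts. We ask whether there is a binary state space, of polynomial dimension and chosen without looking at the data, in which the number of cuts is also polynomial in $k$.

### 1.2 Prior Work

The known bounds for SDDiP count states. Zhang and Sun [19] prove an iteration bound of order $(T/\varepsilon)^d$ for continuous states. Leclère [13] proves a bound of order $T2^k/\varepsilon$ for SDDiP with randomly sampled forward passes.

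Much later work avoids binarization by using nonconvex cuts. Examples are reverse norm and augmented Lagrangian cuts [1], generalized conjugacy cuts [19], projected cuts from temporary binary expansions [7], and ReLU Lagrangian cuts [5]. Such cuts generally bring new binary variables as they are added. The lattice cuts of Qu, Yan and Kuo [18] share variables between cuts, using congruences read from the model.

The closest lifting to ours is that of Cifuentes, Dey and Xu [3], who dualize consistency constraints on monomials of shared binary variables; see also [2]. They obtain zero duality gap for a single Lagrangian dual by using all monomials, and multiplicative bounds at lower degrees. We use only degree two and study the maximum of many cuts. We are not aware of earlier bounds of this kind that are polynomial in the number of bits.

Our proofs borrow three ideas. The exchange argument in Theorem 1 goes back to Jeroslow [10]. Lemma 2, which decomposes a halfspace of the cube into hyperplane sections, is due to Hansen and Podolskii [8] in circuit complexity. Section 4 uses Lenstra's branching [14] and the lists of flat directions of Kannan [11] and Eisenbrand and Shmonin [6].

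### 1.3 Contributions

1. We prove that coordinatewise binarization can force exponentially many cuts, whatever the encoding and the choice of multipliers (Theorem 1). The bound also covers ReLU cuts and $\ell_1$ reverse norm cuts.

2. We introduce *quadratic binarization*, in which the state consists of the bits and their pairwise products. A function of $d$ variables that is affine on each of $s$ simplices is then the maximum of $s\cdot O(k^2\log k)^{d+1}$ linear cuts (Theorem 2). The same state space serves for all orientations of the simplices.

3. We prove that the value function of a bounded mixed integer program with a fixed number of variables, whose right-hand side is affine in $k$ bits, is the maximum of polynomially many such cuts (Theorem 3). This gives a polynomial iteration bound for the corresponding two-stage problems, where Theorem 1 gives an exponential lower bound without the products.

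4. For continuous states and complete continuous recourse, we give a version of SDDiP that adds $O(\log^{2d+2}(1/\varepsilon))$ cuts on each fixed instance (Theorem 4). Separable cuts can need $\Omega(\varepsilon^{-(d-1)})$ on a fixed instance of the same class.

The upper bounds concern particular rules for choosing cuts, and not arbitrary optimal multipliers. They are theoretical, and we report no computations.

Section 2 gives the reformulation and Section 3 compares the two cut families. Section 4 treats integer recourse in fixed dimension, and Section 5 treats multistage problems with continuous states. Section 6 shows why restrictions are needed, and Section 7 concludes. Two technical lemmas are proved in the Appendix.

## 2 MSIP with Quadratic Binary States

We assume the following throughout.

**(A1)** All data are rational and each $f_{tj}$ is linear. Each $X_{tj}$ consists of the points of a polytope at which a specified subvector $u$ of $y$ is integer.

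In Section 5 we take $S=[0,1]^d$ and assume complete continuous recourse, as in [20].

**(A2)** The vector $u$ ranges over the integer points of a box. For all $x,x'\in S$ and every such $u$, the continuous part of $y$ can be chosen so that $(x,x',y)\in X_{tj}$.

A binarization writes the state as $x=\Gamma\lambda$ with $\lambda\in\{0,1\}^k$. In place of $\lambda$, we pass to the next stage the vector

$$
\phi(\lambda)=(\lambda_a\lambda_b)_{1\le a\le b\le k}.
$$

Each product is a continuous variable $w_{ab}\ge0$ subject to $w_{ab}\le\lambda_a$, $w_{ab}\le\lambda_b$ and $w_{ab}\ge\lambda_a+\lambda_b-1$. These constraints force it to be binary, so the result is an MSIP with $k(k+1)/2$ binary states.

We restrict the local copy of the incoming state to $\phi(\{0,1\}^k)$, using $k$ binary variables and the same constraints. This restriction is needed for our upper bounds. If $V:\{0,1\}^k\to\mathbb R\cup\{+\infty\}$ is the value function of a nodal problem, dualizing the copy constraint at a trial point $\hat\lambda$ gives

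$$
\max_\pi\ \big\{\mathcal L(\pi)+\pi^\top\phi(\hat\lambda)\big\},\qquad \mathcal L(\pi)=\min_{\lambda\in\{0,1\}^k}\big\{V(\lambda)-\pi^\top\phi(\lambda)\big\}.\tag{2.1}
$$

**Definition 1.** A *quadratic cut* for $V$ is a polynomial $g$ of degree at most two with $g\le V$ on $\{0,1\}^k$. It is *tight* at $\hat\lambda$ if $g(\hat\lambda)=V(\hat\lambda)$.

**Lemma 1.** *Every quadratic cut has the form $v+\pi^\top\phi(\lambda)$ with $v\le\mathcal L(\pi)$. If it is tight at $\hat\lambda$, then $v=\mathcal L(\pi)$ and $\pi$ solves (2.1).*

*Proof.* The form follows from $\lambda_a^2=\lambda_a$, and $g\le V$ is equivalent to $v\le\mathcal L(\pi)$. For a tight cut,
$$V(\hat\lambda)=v+\pi^\top\phi(\hat\lambda)\le\mathcal L(\pi)+\pi^\top\phi(\hat\lambda).$$
By weak duality, the value of (2.1) is at most $V(\hat\lambda)$. □

So quadratic cuts are linear in the lifted state, and the tight ones are Lagrangian cuts in the sense of [20]. We keep a separate pool of cuts for each outcome.

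## 3 Cut Families

### 3.1 Separable Cuts

A cut is *separable* if it has the form $g(x)=\sum_i g_i(x_i)$, with arbitrary functions $g_i$. If the coordinates are encoded one at a time, in binary, in unary or in any other way, then every cut that is linear in the encoding is separable. This includes all the cuts of [20]. ReLU Lagrangian cuts [5] and the $\ell_1$ cuts of [1] are also separable.

Let $\sigma(x)=x_1+\dots+x_d-\tau$, and consider

$$
\min_{x\in S}\ |\sigma(x)|+Q(x),\qquad Q(x)=\max\{0,\,1-|\sigma(x)|\}.\tag{3.1}
$$

For $M\ge1+\max_S|\sigma|$ we have

$$
Q(x)=\min\{y:\ y\ge1-\sigma(x)-Mu,\ \ y\ge1+\sigma(x)-M(1-u),\ \ 0\le y\le M,\ \ u\in\{0,1\}\}.
$$

Thus (3.1) is a two-stage problem with one scenario, two recourse variables and complete continuous recourse.

**Theorem 1.** *Let $P$ be an arithmetic progression with $m$ terms and step $\delta\in(0,1]$. Let $S$ be a bounded product set containing $P^d$, and let $\tau$ be a most frequent value of $\sum_ix_i$ on $P^d$. Then (3.1) has optimal value 1. If $\mathcal G$ is a finite set of separable cuts, valid for $Q$ on $S$, and*

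$$
\inf_{x\in S}\Big\{|\sigma(x)|+\max_{g\in\mathcal G}g(x)\Big\}>1-\delta,
$$

*then $|\mathcal G|\ge m^{d-1}/d$.*

*Proof.* Let $Z=\{x\in P^d:\sigma(x)=0\}$. The sum takes at most $dm$ values on $P^d$, so $|Z|\ge m^{d-1}/d$. The objective of (3.1) is at least 1, with equality on $Z$.

By hypothesis, each $x\in Z$ has a cut with $g(x)>1-\delta$. Suppose one cut serves two distinct points $x,x'\in Z$. Exchange a coordinate in which they differ. This gives points $z,z'\in S$ with $|\sigma(z)|=|\sigma(z')|\ge\delta$. By separability,

$$
2(1-\delta)<g(x)+g(x')=g(z)+g(z')\le Q(z)+Q(z')\le2(1-\delta),
$$

a contradiction. □

**Example 1 (Binary states).** Take $P=\{0,1\}$ and $\tau=\lfloor d/2\rfloor$. SDDiP cannot raise the lower bound above the trivial value 0 with fewer than $2^{d-1}/d$ cuts. Two quadratic cuts are exact, since $Q=\max\{0,1-\sigma^2\}$ at integer points. ⋄

**Example 2 (Continuous states).** Take $\tau=d/2$ and $\varepsilon<1/4$. Let $S$ be $[0,1]^d$ or a dyadic grid in it of spacing at most $\varepsilon$. Choose a power of two $\delta\in(\varepsilon,2\varepsilon]$ and put $P=\{\delta,2\delta,\dots,1-\delta\}$. The distribution of the sum on $P^d$ is symmetric and unimodal, so $d/2$ is a most frequent value. A lower bound of $1-\varepsilon$ therefore needs at least $(4\varepsilon)^{-(d-1)}/d$ separable cuts. ⋄

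Polynomial cuts in the original variables do not give logarithmic bounds either. Take $d=1$, $\tau=1/2$ and $S=[0,1]$, and let $g$ be a valid cut of degree at most $D\ge1$. The polynomial $r(x)=3/2-x-g(x)$ equals $Q-g\ge0$ on $[1/2,1]$, and $r(0)\ge1$. If $r\le\varepsilon$ at $D+1$ points of $[1/2,1]$ with mutual distances at least $\mu$, Lagrange interpolation gives $1\le(D+1)\varepsilon\mu^{-D}$. So $g$ is $\varepsilon$-accurate on a subset of $[1/2,1]$ of measure $O(\varepsilon^{1/D})$, and $\Omega(\varepsilon^{-1/D})$ cuts are needed. Thus neither bits nor products suffice alone.

### 3.2 Quadratic Cuts

A *slice* is a set $\{\lambda\in\{0,1\}^k:e(\lambda)=0\}$, where $e$ is affine with integer coefficients. The quadratic $e^2$ vanishes on the slice and is at least 1 elsewhere on the cube. A cut can therefore be confined to a slice. The next lemma extends this to halfspaces; we include its short proof.

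**Lemma 2 ([8]).** *Let $a(\lambda)=a_0+\sum_ia_i\lambda_i$ have integer coefficients of absolute value less than $2^B$. Then $\{\lambda\in\{0,1\}^k:a(\lambda)\ge0\}$ is a union of at most $k(B+1)$ slices, computable in polynomial time.*

*Proof.* For $s=0,\dots,B$, let $a^s(\lambda)=\lfloor a_0/2^s\rfloor+\sum_i\lfloor a_i/2^s\rfloor\lambda_i$. On the cube,

$$
2^sa^s\le a,\qquad a^s\le2a^{s+1}+k+1\quad(s<B),\qquad a^B\le0.
$$

By the first inequality, each slice $\{a^s=c\}$ with $c\in\{0,\dots,k-1\}$ lies in $\{a\ge0\}$.

Conversely, suppose $a^0(\lambda)=a(\lambda)\ge0$, and let $s$ be the largest index with $a^s(\lambda)\ge0$. If $s=B$, then $a^s(\lambda)=0$. Otherwise $a^{s+1}(\lambda)\le-1$, so $a^s(\lambda)\le k-1$. In both cases $\lambda$ lies in one of these slices. □

**Lemma 3.** *Let $E\subseteq\{0,1\}^k$ be defined by $r$ inequalities as in Lemma 2. Let $\ell$ be affine with $\ell\le V$ on $E$. Then there are at most $(k(B+1))^r$ quadratic cuts for $V$ whose maximum is at least $\ell$ on $E$.*

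*Proof.* Choose $M\ge0$ with $M\ge\ell-V$ on the cube. For each choice of one slice $\{e_i=0\}$ from each of the $r$ halfspaces, put

$$
g=\ell-M\,(e_1^2+\dots+e_r^2).\tag{3.2}
$$

On the intersection of the chosen slices, which lies in $E$, we have $g=\ell\le V$. Elsewhere $g\le\ell-M\le V$. These intersections cover $E$. □

Only a lower bound on $V$ is needed to compute $M$. We call a finite set of full-dimensional closed simplices with union $[0,1]^d$ a *cover* for a function $W$ if $W$ is affine on each of them.

**Theorem 2.** *Let $W:[0,1]^d\to\mathbb R$ have a cover with $s$ simplices. Let $k\ge2$ and let $\Gamma:\{0,1\}^k\to[0,1]^d$ be affine. Then $W\circ\Gamma$ is the maximum of at most $s(c\,k^2\log k)^{d+1}$ quadratic cuts, where $c$ is an absolute constant.*

*Suppose also that the data are rational and that the inequalities of the simplices, written in terms of $\lambda$, have integer coefficients of absolute value less than $2^B$. Then $s(k(B+1))^{d+1}$ cuts suffice, and they can be computed in time polynomial in this number and the input size.*

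*Proof.* Apply Lemma 3 to each simplex, with $r=d+1$ and $\ell$ the affine piece of $W\circ\Gamma$ there. This proves the second statement. For the first, every subset of $\{0,1\}^k$ defined by a real linear inequality is also defined by one with integer coefficients of $O(k\log k)$ bits [16]. □

## 4 Integer Recourse in Fixed Dimension

With general integer variables, even a very small recourse problem can have exponentially many affine pieces as a function of an integer state. An example is the distance from the state to the nearest multiple of a batch size. Theorem 2 is then of no help, but quadratic cuts still are. Consider

$$
V(\lambda)=c_0(\lambda)+\min\{c^\top y:\ Ay\ge b(\lambda),\ \ y=(u,v)\in\mathbb Z^p\times\mathbb R^{n-p}\}.\tag{4.1}
$$

Here $A\in\mathbb Z^{m\times n}$ satisfies $\{y:Ay\ge0\}=\{0\}$, the map $b$ is affine with integer coefficients, $c_0$ is affine, and all data are rational. Under (A1), every last-stage problem with binary states has this form.

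**Theorem 3.** *Fix $n$. Given (4.1) and a rational number $H$, one can compute in polynomial time a list $\mathcal G$ of quadratic cuts for $V$ such that*

$$
\max_{g\in\mathcal G}g(\lambda)\ge\min\{V(\lambda),H\}\qquad\text{for all }\lambda\in\{0,1\}^k.\tag{4.2}
$$

*The numbers $k$ and $m$ and the coefficients are part of the input. In particular, if $H$ bounds the finite values of $V$, then the maximum of the cuts equals $V$ wherever $V$ is finite.*

We use two tools. The first is the flatness theorem [12]: there is an integer $\omega=\omega(p)$ such that every nonempty bounded convex set in $\mathbb R^p$ without integer points has width at most $\omega$ along some nonzero integer vector. For a set that is not closed, apply the usual statement to its closure shrunk by half about a relative interior point, and double the constant.

The second is a version of a result in [6, 11], proved in the Appendix. For a polytope $P\subset\mathbb R^n$ and $w\in\mathbb R^p$, write $\operatorname{wd}(P,w)=\max_Pw^\top u-\min_Pw^\top u$.

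**Lemma 4.** *Fix $n\ge p\ge1$. Given a rational matrix $\tilde A$ with $\{y\in\mathbb R^n:\tilde Ay\ge0\}=\{0\}$, one can compute in polynomial time a list $\mathcal D$ of primitive vectors in $\mathbb Z^p$ with the following property. For every nonempty $P=\{y:\tilde Ay\ge\tilde b\}$ and every nonzero $w^*\in\mathbb Z^p$, some $w\in\mathcal D$ has $\operatorname{wd}(P,w)\le\operatorname{wd}(P,w^*)$.*

*Proof of Theorem 3.* An *$r$-tent* is the minimum of at most $r$ affine functions of $\lambda$. Call a list of functions *complete* for $V$ if each member is at most $V$ on the cube and the list satisfies (4.2).

If $\mathcal G_i$ is complete for $V_i$ for $i=1,\dots,s$, then the functions $\min\{g_1,\dots,g_s\}$ with $g_i\in\mathcal G_i$ form a complete list for $\min_iV_i$. We call this the *product* of the lists.

**Claim 1.** If $p=0$, a complete list of affine functions can be computed in polynomial time.

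*Proof of Claim 1.* The rows of $A$ positively span $\mathbb R^n$, so the dual polyhedron $\{\mu\ge0:A^\top\mu=c\}$ is nonempty. Its vertices have support of size at most $n$, and its extreme rays have support of size at most $n+1$. Both can therefore be listed in polynomial time.

Every dual feasible $\mu$ gives the affine minorant $c_0(\lambda)+\mu^\top b(\lambda)$. If $V(\lambda)$ is finite, some vertex gives equality. Otherwise, by Farkas' lemma, some extreme ray $\rho$, scaled to be integer, has $\rho^\top b(\lambda)\ge1$.

Fix a vertex $\mu_0$ and a number $M\ge0$ with $M\ge H-c_0-\mu_0^\top b$ on the cube. In the infeasible case, the minorant given by $\mu_0+M\rho$ is at least $H$ at $\lambda$. So the vertices and the points $\mu_0+M\rho$ give a complete list. ⋄

**Claim 2.** A complete list of $r_p$-tents can be computed in polynomial time, where $r_p$ depends only on $p$.

*Proof of Claim 2.* We use induction on $p$. Claim 1 gives $r_0=1$. Let $p\ge1$ and $\omega=\omega(p)$. Apply Lemma 4 to the matrix $A$ with the row $-c^\top$ appended, obtaining $\mathcal D$.

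A *basis* $\beta$ is a set of $n$ linearly independent rows of $A$. Its basic solution $y^\beta(\lambda)=A_\beta^{-1}b_\beta(\lambda)$ is affine in $\lambda$. For $w\in\mathcal D$, write $w^\top u^\beta(\lambda)=\alpha_0+\sum_a\alpha_a\lambda_a$, and define

$$
\eta_i(\lambda)=\lfloor\alpha_0\rfloor+\sum_a\lfloor\alpha_a\rfloor\lambda_a+i,\qquad i=0,\dots,k.
$$

Rounding the coefficients loses less than $k+1$ in total. Hence, for every $\lambda$ in the cube, some $i$ satisfies

$$
0\le w^\top u^\beta(\lambda)-\eta_i(\lambda)<1.\tag{4.3}
$$

For each of the polynomially many triples $(w,\beta,i)$, we define $2\omega+3$ functions.

- For $j=-\omega,\dots,\omega$, the function $V^j$ is (4.1) with the additional constraint $w^\top u=\eta_i(\lambda)+j$.
- The function $V^-$ is the linear relaxation of (4.1) with the additional constraint $w^\top u\le\eta_i(\lambda)-\omega-1$.
- The function $V^+$ is the linear relaxation of (4.1) with the additional constraint $w^\top u\ge\eta_i(\lambda)+\omega+1$.

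Let $V_{w\beta i}$ be their minimum. Both $\eta_i(\lambda)$ and $w^\top u$ are integers at every feasible solution of (4.1). Therefore $V_{w\beta i}\le V$ on the whole cube.

Since $w$ is primitive, a unimodular change of variables makes $w^\top u$ the first integer variable. Substituting $\eta_i(\lambda)+j$ for it puts $V^j$ in the form (4.1), with $p-1$ integer variables and data of polynomial size. So induction gives a complete list for each $V^j$, and Claim 1 gives complete lists for $V^-$ and $V^+$. Their product is complete for $V_{w\beta i}$. It has polynomial size, and it consists of $r_p$-tents with $r_p=(2\omega+1)r_{p-1}+2$.

Let $\mathcal G$ be the union of these products and of a complete list for the linear relaxation $V^{LP}$. Every member is at most $V$. To prove (4.2), fix $\lambda$ and put $\bar v=\min\{V(\lambda),H\}$. If $V^{LP}(\lambda)\ge\bar v$, we are done. Otherwise the set

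$$
Y=\{y\in\mathbb R^n:\ Ay\ge b(\lambda),\ \ c_0(\lambda)+c^\top y<\bar v\}
$$

contains an optimal basic solution $y^\beta(\lambda)$ of the relaxation. It contains no point with $u\in\mathbb Z^p$, so its projection on the $u$ variables is flat. Its closure is obtained by making the last inequality weak. By Lemma 4, $Y$ has width at most $\omega$ along some $w\in\mathcal D$.

Choose $i$ as in (4.3). Every point of $Y$ then satisfies

$$
\eta_i(\lambda)-\omega\le w^\top u<\eta_i(\lambda)+\omega+1.
$$

Hence $V^-(\lambda)\ge\bar v$ and $V^+(\lambda)\ge\bar v$. Also $V^j(\lambda)\ge V(\lambda)\ge\bar v$ for every $j$. Thus $V_{w\beta i}(\lambda)\ge\bar v$, and some member of the corresponding product is at least $\bar v$ at $\lambda$. ⋄

Finally, let $g=\min\{\ell_1,\dots,\ell_r\}$ be a tent from Claim 2. The set where $g=\ell_i$ is defined by $r-1$ linear inequalities of polynomial size. By Lemma 3, $g$ is the maximum of at most $r(k(B+1))^{r-1}$ quadratic cuts, with $B$ polynomial in the input size. Replacing each tent by these cuts proves the theorem. □

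**Corollary 1.** *Consider two-stage problems satisfying (A1), with binary or bounded integer states, relatively complete recourse, and a fixed number of variables in each scenario. There is a polynomial-time rule for selecting Lagrangian cuts with which SDDiP on quadratic binary states finds an optimal solution in polynomially many iterations.*

*Proof.* Compute the list of Theorem 3 for each scenario. Cramer's rule gives a suitable $H$ of polynomial size. At each solution of the master problem, and for each scenario whose cost is underestimated, add a member of the list that is tight there. It is a Lagrangian cut by Lemma 1, and it is not yet in the pool. If no scenario is underestimated, the solution is optimal. □

The master problems remain integer programs. Example 1 belongs to this class, so the products reduce the worst-case number of cuts from exponential to polynomial.

## 5 Dealing with Continuous State Variables

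Now let $S=[0,1]^d$, let $T$ be arbitrary, and assume (A2). Put

$$
F_{tj}(x,x')=\min_y\{f_{tj}(x',y):(x,x',y)\in X_{tj}\}.
$$

For each fixed $u$, this is the value of a feasible and bounded linear program. Bounding its dual vertices gives a rational $C\ge1$, of polynomial encoding length, such that every $F_{tj}$ is $C$-Lipschitz in each argument for the maximum norm. By (1.1), every $Q_{tj}$ is then $C$-Lipschitz too.

Given $0<\varepsilon<1/2$, we use $\kappa=\lceil\log_2(2CT/\varepsilon)\rceil$ bits for each coordinate. Thus $k=d\kappa$, and the binarized states form the grid $S_h=\{0,h,\dots,1-h\}^d$ with $h=2^{-\kappa}$.

### 5.1 The Algorithm

For each $t\ge2$ and each $j$, the algorithm maintains a $C$-Lipschitz function $\Psi_{tj}\le Q_{tj}$ on $S$. It also maintains a pool of quadratic cuts whose maximum equals $\Psi_{tj}$ on $S_h$. The nodal problem and its relaxation to continuous outgoing states are

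$$
\underline Q_{tj}(x)=\min_{x'\in S_h}\Big\{F_{tj}(x,x')+\sum_iq_{t+1,i}\Psi_{t+1,i}(x')\Big\},
$$

$$
R_{tj}(x)=\min_{x'\in S}\Big\{F_{tj}(x,x')+\sum_iq_{t+1,i}\Psi_{t+1,i}(x')\Big\},
$$

with empty sums for $t=T$. The first is the usual SDDiP forward problem, a mixed integer linear program with one linear inequality per cut. The function $R_{tj}$ is $C$-Lipschitz. Rounding $x'$ to the grid gives

$$
R_{tj}\le Q_{tj},\qquad R_{tj}\le\underline Q_{tj}\le R_{tj}+2Ch.\tag{5.1}
$$

If $R_{tj}$ is affine on a simplex $\Delta$, we define its *cap* on $\Delta$ by

$$
\chi(x)=\max_{z\in\Delta}\big\{R_{tj}(z)-C\|x-z\|_\infty\big\}.\tag{5.2}
$$

This is a reverse norm cut [1] based on a simplex instead of a point. It is $C$-Lipschitz, it is at most $R_{tj}$ on $S$, and it equals $R_{tj}$ on $\Delta$. Each $\Psi_{tj}$ will be the maximum of a constant and finitely many caps. The following lemma is proved in the Appendix.

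**Lemma 5.** *A cover for $R_{tj}$ can be computed by a deterministic procedure from the data and the current caps of stage $t+1$, without reference to $h$. The procedure takes polynomial time if $d$ and the number of local variables are fixed and $u$ is binary. Each cap has a cover whose size is bounded by a function of $d$, computable in polynomial time for fixed $d$.*

**Algorithm 1** :: SDDiP with quadratic binary states

1. Initialize each $\Psi_{tj}$, and its pool, with a constant lower bound on $Q_{tj}$ of polynomial encoding length.
2. *Forward step.* Sample a scenario, independently of earlier iterations. Solve the forward problems along it, obtaining $x_1,\dots,x_T$.
3. *Backward step.* For $t=T,\dots,2$, and for each $j$ with $\Psi_{tj}(x_{t-1})<R_{tj}(x_{t-1})$:
   - choose a simplex containing $x_{t-1}$ from the cover for $R_{tj}$, and form its cap $\chi$;
   - replace $\Psi_{tj}$ by $\max\{\Psi_{tj},\chi\}$;
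   - add to the pool the quadratic cuts that Theorem 2 computes for $\chi$.
4. Set $LB=\underline Q_{11}(x_0)$ and return to step 2.

The backward step uses only the current approximations. By (5.1), every new cut is valid for the current nodal problem, and one of them is within $2Ch$ of being tight at the trial state. The properties required of $\Psi_{tj}$ are preserved. As in [20], we make one assumption on the solver.

**(A3)** Ties in the forward problems are broken by a fixed rule.

### 5.2 Convergence

Let $p_{\min}$ be the smallest probability of a scenario.

**Theorem 4.** *Assume $S=[0,1]^d$ and (A1)–(A3). There is a constant $K$, depending on the instance but not on $\varepsilon$, such that the following hold.*

*(i) Every run of Algorithm 1 adds at most $K$ caps and $O(\log^{2d+2}(1/\varepsilon))$ quadratic cuts. The hidden constant depends on the instance.*

*(ii) After an expected number of at most $K/p_{\min}$ iterations, no further cuts are added. The forward problems then define a policy of expected cost at most $\mathrm{OPT}+\varepsilon$, and $|LB-\mathrm{OPT}|\le\varepsilon$.*

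*(iii) Suppose $T$, $d$ and the number of local variables are fixed, and $u$ is binary. Then $K$ is polynomial in the input size. The total number of cuts and the time of each backward step are polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* The forward problems define a policy on the whole scenario tree. Call this policy *settled* if $\Psi_{tj}(x)\ge R_{tj}(x)$ at every node of every stage $t\ge2$, where $j$ is the outcome and $x$ is the incoming state at the node.

**Claim 3.** A settled policy has expected cost at most $\mathrm{OPT}+\varepsilon$, and $|LB-\mathrm{OPT}|\le\varepsilon$.

*Proof of Claim 3.* Let $J$ be the expected remaining cost of the policy from a node with stage $t$, outcome $j$ and incoming state $x$. We show by downward induction that

$$
J\le\underline Q_{tj}(x)+2Ch(T-t).
$$

Equality holds for $t=T$. For $t<T$, let $x'$ be the state chosen at the node. By (5.1) and the settled property, $\underline Q_{t+1,i}(x')\le\Psi_{t+1,i}(x')+2Ch$ for every $i$. The induction hypothesis now gives

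$$
J\le F_{tj}(x,x')+\sum_iq_{t+1,i}\Psi_{t+1,i}(x')+2Ch(T-t)=\underline Q_{tj}(x)+2Ch(T-t).
$$

The policy is feasible for (1.1), and $LB\le\mathrm{OPT}+2Ch$ by (5.1). At the root, therefore,

$$
\mathrm{OPT}\le J\le LB+2Ch(T-1)\le\mathrm{OPT}+2ChT\le\mathrm{OPT}+\varepsilon.\quad\diamond
$$

**Claim 4.** All caps, in all runs and for all $\varepsilon$, belong to one finite set. Under the hypotheses of (iii), the caps added in one run have polynomial total encoding length.

*Proof of Claim 4.* We use downward induction on $t$. The functions $R_{Tj}$ never change, so stage $T$ has finitely many possible caps. If stage $t+1$ has finitely many possible caps, then it has finitely many possible collections of caps. By Lemma 5, each collection gives finitely many possible caps at stage $t$. None of this depends on $h$.

A cap is added only when it strictly increases $\Psi_{tj}$, so it is never added twice to the same function. Under the hypotheses of (iii), suppose the caps added at stage $t+1$ during a run have total encoding length $L$. The collection at that stage then takes at most $L+1$ values in the run. For each value, Lemma 5 bounds the total length of all possible caps at stage $t$ by a polynomial in $L$ and the input size. Since $T$ is fixed, the final bound is polynomial. ⋄

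Claim 4 gives the constant $K$. Each cap has a cover of size bounded in terms of $d$. The inequalities of this cover, written in terms of $\lambda$, have coefficients of $B=\kappa+O(1)$ bits. By Theorem 2, the cap contributes $O(\kappa^{2d+2})$ cuts. This proves (i). Under the hypotheses of (iii), the number $B-\kappa$ is polynomial in the input size. Claim 4 and Lemma 5 then prove (iii).

For (ii), suppose the policy is not settled at some node. With probability at least $p_{\min}$, the sampled scenario passes through the parent of that node. By (A3), the forward step then produces the offending state. Either the backward step adds a cap at a later stage, or $R_{tj}$ is unchanged and it adds one for this node.

So each iteration with an unsettled policy adds a cap with conditional probability at least $p_{\min}$. The expected number of such iterations is at most $K/p_{\min}$. Once the policy is settled, step 3 never applies again, and Claim 3 completes the proof. □

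The constant $K$ can be very large when $T$ is not fixed. For any horizon, however, the number of cuts needed is at most linear in the number of simplices of the true value functions.

**Corollary 2.** *Assume $S=[0,1]^d$, (A1) and (A2), and suppose each $Q_{tj}$ with $t\ge2$ has a cover with at most $s$ simplices. Then there are pools of at most $s(c\,k^2\log k)^{d+1}$ quadratic cuts each, valid for the nodal problems they define, that give an $\varepsilon$-optimal policy and $|LB-\mathrm{OPT}|\le\varepsilon$.*

*Proof.* Take $\Psi_{tj}=Q_{tj}$ and apply Theorem 2. Then $R_{tj}=Q_{tj}$, so the policy is settled. Claim 3 applies, and validity follows from (5.1). □

## 6 Limits of Quadratic Binarization

The exponential dependence on $d$ in Theorem 2 cannot be removed, and Theorem 3 needs a restriction on the number of variables.

**Proposition 1.** *Let $Q(x)=\min\{1,x_1,\dots,x_d\}$ on $\{0,\dots,7\}^d$, with three bits per coordinate. Any set of quadratic cuts whose maximum exceeds $Q-1/4$ everywhere has at least $1.004^d$ members.*

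For $d=2^p-1$, this $Q$ has the form (4.1) with $p$ binary variables, one continuous variable and input size $2^{O(p)}$. To see this, index the terms $\ell_a$ of the minimum by $a\in\{0,1\}^p$, and minimize $y\in[0,7]$ subject to $y\ge\ell_a(x)-8\|u-a\|_1$ for all $a$.

*Proof.* Let $g$ be a quadratic cut and put $Z=\{\lambda:g(\lambda)>3/4\}$. Suppose that $\alpha,\beta,\gamma$ and $\alpha\oplus\beta\oplus\gamma$ all lie in $Z$, where $\oplus$ is addition modulo two. Let $\mu$ be the bitwise majority of $\alpha,\beta,\gamma$.

The sets of positions in which $\alpha$, $\beta$ and $\gamma$ differ from $\mu$ are disjoint. Flipping each set or not parametrizes a three-dimensional cube, on which $g$ has degree at most two. The sums of $g$ over the even and the odd vertices of this cube are therefore equal. The odd vertices are the four points of $Z$, so their sum exceeds 3. The point $\mu$ is even and $g\le1$, so $g(\mu)>0$.

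Thus every three-bit block is nonzero in each of $\alpha$, $\beta$, $\gamma$, $\alpha\oplus\beta\oplus\gamma$ and $\mu$. In one block there are $7^3-7\cdot6=301$ triples of nonzero strings with nonzero sum. Six of these have zero majority. So there are at most $295^d$ triples $(\alpha,\beta,\gamma)$ as above.

By the Cauchy–Schwarz inequality, there are at least $|Z|^4/8^d$ such triples. Hence $|Z|\le2360^{d/4}$. The sets $Z$ must cover the $7^d$ states with $Q=1$. This requires at least $(2401/2360)^{d/4}>1.004^d$ cuts. □

The restrictions on the horizon are needed for a different reason, familiar from the hardness of problems with preprocessing [15].

**Proposition 2.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial in the input size and $k$ bounds the number of quadratic cuts needed to approximate $\mathcal Q_1$ within $1/3$ at all binarized states, in either of the following classes:*

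*(a) three-stage problems with a fixed number of bounded integer variables per stage;*

*(b) deterministic problems satisfying (A1) and (A2), with one continuous state, two local variables per stage of which one is binary, and $T$ part of the input.*

*Proof.* For each $\nu$, list all $m=O(\nu^3)$ clauses with three distinct variables out of $\nu$. We build one instance, of size polynomial in $\nu$, whose states encode all formulas. Its function $\mathcal Q_1$ is 0 at satisfiable formulas and at least 1 at the others.

A test $g>1/2$ is a threshold function of $\phi(\lambda)$, so it has a circuit of polynomial size [16]. Polynomially many cuts would therefore give polynomial-size circuits for 3-SAT.

(a) One integer state records in its $m$ bits which clauses are present. Stage 2 keeps this state and chooses a second integer state $z<2^\nu$, which encodes an assignment. Stage 3 draws a clause uniformly and charges $m$ if it is present and false. It needs four bits of the states. Bit $i$ of $z$ is the variable $b$ in $z=2^{i+1}a+2^ib+r$, where $a,r$ are integers, $b\in\{0,1\}$ and $0\le r<2^i$. So a fixed number of variables suffices.

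(b) Use one decimal digit for each variable and each clause. Each literal gives an item with ones in the digits of its variable and of the clauses containing it. Each clause gives three items with a single one in its digit. These items $a_t$ do not depend on the formula.

The target has 1 in each variable digit, 4 in the digit of each present clause, and 3 in the other clause digits. There are no carries, and the target is a sum of items exactly when the formula is satisfiable.

Let $A$ be the least power of two that exceeds all targets, and use $\log_2A$ bits. Each stage $t\ge2$ handles one item. It chooses $u\in\{0,1\}$ and $x'\in[0,1]$, and pays $|A(x-x')-a_tu|$. The last stage also pays $Ax'$. When $Ax$ is the target, $\mathcal Q_1(x)=0$ if the target is a sum of items. Otherwise the triangle inequality gives $\mathcal Q_1(x)\ge1$. □

This proof applies to any binary encoding of the state that is computable in polynomial time.

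## 7 Concluding Remarks

Binary states make Lagrangian cuts tight, but coordinatewise binarization can leave exponentially many of them necessary even for the smallest nonconvex recourse problems. Pairwise products of the bits allow a cut to follow a hyperplane in any direction. In the fixed-dimensional settings of Theorems 2–4, this brings the number of cuts down to a polynomial in the number of bits.

Two obstacles remain before these results can be used in practice. The cuts (3.2) have coefficients of polynomial length but possibly large magnitude, and our rules find them by parametric programming. It would be useful to know whether a normalization of the dual (2.1) finds comparably good cuts. It is also open whether fewer than order $k^2$ state variables can give the same guarantees without depending on the instance.

## Appendix

*Proof of Lemma 4.* Scale $\tilde A$ to be integer. For each ordered pair $(\beta,\gamma)$ of bases, consider the cone

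$$
G=\big\{w\in\mathbb R^p:\ (w^\top,0)\tilde A_\beta^{-1}\ge0,\ \ -(w^\top,0)\tilde A_\gamma^{-1}\ge0\big\}.
$$

This cone is pointed. Its nonzero integer points are exactly the integer points of

$$
G^+=\big\{w\in G:\ |\det\tilde A_\beta|\,(w^\top,0)\tilde A_\beta^{-1}\mathbf 1\ge1\big\}.
$$

In fixed dimension, the integer hull of a rational polyhedron has polynomially many vertices, and they can be listed in polynomial time [4, 9]. Let $\mathcal D$ consist of these vertices for all the sets $G^+$, each divided by the greatest common divisor of its entries.

Given $P$ and $w^*$, choose bases $\beta$ and $\gamma$ that are primal and dual feasible for minimizing and for maximizing $(w^*)^\top u$ over $P$, respectively. Then $w^*\in G^+$. The same two bases are optimal for every $w\in G$. Hence

$$
\operatorname{wd}(P,w)=w^\top(u^\gamma-u^\beta)\qquad\text{for all }w\in G.
$$

This linear function is nonnegative on $G$, so its minimum over the integer hull of $G^+$ is attained at a vertex. Dividing that vertex by a positive integer does not increase the width. □

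*Proof of Lemma 5.* Suppose a continuous function $W$ on $[0,1]^d$ agrees at every point with a member of a finite list of distinct affine functions. Consider the arrangement of the hyperplanes on which two members agree. On each open full-dimensional cell, the members have pairwise different values. By continuity and connectedness, $W$ equals a single member on that cell and on its closure.

Triangulating the closed cells gives a cover for $W$. Evaluating $W$ at an interior point of each cell identifies its affine piece. For fixed $d$, the arrangement and its triangulation can be computed in time polynomial in the size of the list.

A cap (5.2) is the value of a linear program with $d+1$ variables and $3d+1$ constraints, with $x$ in the right-hand side. By duality, it is the minimum of at most $2^{3d+1}$ affine functions. This proves the statement about caps.

For $R_{tj}$, form the arrangement generated by all the affine pieces of the caps and constants of stage $t+1$. Every $\Psi_{t+1,i}$ is affine on each closed cell. Fix one such cell for $x'$ and one value of $u$. The remaining minimization is a linear program over a polytope, with $x$ in the right-hand side. The objective value of each of its basic solutions is affine in $x$.

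At every $x$, the continuous function $R_{tj}$ agrees with one of these affine functions, so the construction above applies. The same linear programs evaluate $R_{tj}$ at any point. If $d$ and the number of local variables are fixed and $u$ is binary, there are polynomially many cells, values of $u$ and bases. □
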